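\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Cs}{C^{\pi^*}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sample-Based Trust Region Policy Optimization:\\
Minimax Rates With and Without Concentrability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shani, Efroni and Mannor showed that sample-based trust region policy
optimization (TRPO) finds an $\epsilon$-optimal policy from
$\tilde O(\epsilon^{-4})$ samples, or $\tilde O(\epsilon^{-3})$ in a regularized
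MDP, if the restart distribution has a finite concentrability coefficient $C$.
We determine the optimal sample complexity of their problem for both of their
regularizers, and we remove the assumption. For $S$ states, $A$ actions,
effective horizon $H$ and regularization weight $\lambda$, a variant of TRPO has
an $\epsilon$-optimal last iterate after
$\tilde O\big(\min\{C,R\}SAH^3/(\epsilon(\epsilon+\lambda_\omega))\big)$ samples,
for all $\epsilon,\lambda\le1$. The coefficient $R$ is finite whenever the
unknown target distribution can be reached at all. The effective weight
$\lambda_\omega$ is $\lambda$ for the entropy and $\lambda/(AH)$ for the
euclidean regularizer. Up to logarithms, the bound is minimax optimal in terms
of $R$ for both regularizers, and in terms of $C$ for the entropy. In the
remaining case the optimal small-$\epsilon$ rate is
$\tilde\Theta((CA+H)SAH^3/(\lambda\epsilon))$, and on-policy TRPO attains it once
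its rollouts are shared.
\end{abstract}

\section{Introduction}

A Reinforcement Learning (RL) agent can seldom be placed at a state of its
choice. Usually it can only restart from a fixed distribution $\nu$ and act from
there, while its policy is judged from another distribution $\mu$. This restart
model is the classical setting for the analysis of policy search \citep{KL02}.

\textbf{Sample-Based TRPO:} \citet{SEM20} interpreted TRPO \citep{Sch15} as
Mirror Descent and proved that its sample-based version converges globally in
the restart model. Their main theorem bounds the error of the best iterate. It
gives sample complexity $\tilde O(\epsilon^{-4})$, improved to
$\tilde O(\epsilon^{-3})$ by entropy or euclidean regularization. It assumes that
$\nu$ already covers every state that an optimal policy visits, which can fail
even when $\mu=\nu$.

\textbf{Sharp Rates for Regularized MDPs:} Regularization is now known to give
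$\tilde O(1/\epsilon)$ rates \citep{Lan23}, and for the entropy the optimal rate
with a generative model is known \citep{Liu26a}. The bounds available without a
generative model are weaker. Under concentrability they lose a factor of the
horizon unless the regularization is very strong \citep{Liu26b}. With
exploration they are quadratic in the number of states and concern $\mu=\nu$
\citep{Tia24}. For the euclidean regularizer we know of no sharp bound. We
therefore ask:
\begin{itemize}
\item[] \textbf{\emph{How many samples does the restart model require, and can
a trust region method work with that many?}}
\end{itemize}
Sections~\ref{sec:md} and~\ref{sec:pre} fix the setting, and
Section~\ref{sec:reach} defines a reachability coefficient.
Section~\ref{sec:trpo} gives two variants of Sample-Based TRPO. Both keep the
policy update of \citet{SEM20}, and change the sampling, the $q$-estimates and
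the stepsizes. Section~\ref{sec:lower} gives lower bounds. Our contributions,
summarized in Table~\ref{tab}, are:
\begin{itemize}
\item A high-probability, last-iterate guarantee for both regularizers. It needs
no concentrability assumption and holds for all target distributions at once.
\item Under concentrability, the optimal rate for each regularizer. For the
entropy this improves the best known bound by a factor of the horizon.
\item Matching lower bounds, which separate the two regularizers. Without
concentrability, the euclidean one costs more by a factor of the horizon times
the number of actions.
\end{itemize}

\section{Mirror Descent on the Simplex}\label{sec:md}

Let $U$ be the uniform distribution on $A\ge2$ actions. In the \textbf{euclidean
case} $\omega(p)=\frac12\|p-U\|_2^2$, with Bregman distance
$B_\omega(p,p')=\frac12\|p-p'\|_2^2$. This differs from $\frac12\|p\|_2^2$ by a
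constant on the simplex. In the \textbf{non-euclidean case}
$\omega(p)=d_{KL}(p\|U)$ and $B_\omega(p,p')=d_{KL}(p\|p')$. In both cases
$0=\omega(U)\le\omega\le\log A$.

Fix $\lambda\ge0$ and put $\Omega(q)=\min_p\{\ip{p,q}+\lambda\omega(p)\}$. The map
$\Omega$ is monotone and $1$-Lipschitz in the max-norm, and
$\min q\le\Omega(q)\le\max q$. If $p_q$ attains the minimum, first-order
optimality gives
\begin{equation}\label{eq:growth}
\ip{p,q}+\lambda\omega(p)\ge\Omega(q)+\lambda B_\omega(p,p_q)\quad\text{for all }p,
\end{equation}
where the last term is read as $0$ if $\lambda=0$. The state-wise TRPO step is
\[
p^+=\mathrm{PolicyUpdate}(p,q,t):=
\argmin_{p'}\big\{t\ip{q+\lambda\nabla\omega(p),p'}+B_\omega(p',p)\big\}.
\]
With $\tau=1/t-\lambda\ge0$, the point $p^+$ minimizes
$\ip{p',q}+\lambda\omega(p')+\tau B_\omega(p',p)$. First-order optimality and the
three-points identity then give, for all $p'$,
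\begin{equation}\label{eq:three}
\ip{p^+,q}+\lambda\omega(p^+)+(\tau+\lambda)B_\omega(p',p^+)
\le\ip{p',q}+\lambda\omega(p')+\tau B_\omega(p',p).
\end{equation}

\section{Preliminaries and Notations}\label{sec:pre}

The MDP has $S$ states, $A$ actions, transition kernel $P$, costs
$c(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$ and
$Pv(s,a)=\sum_{s'}P(s'|s,a)v(s')$. For a policy $\pi$ and a function $q$ on
state-action pairs, $\ip{\pi,q}$, $\omega(\pi)$ and $B_\omega(\pi,\pi')$ are
vectors indexed by states. The value of $\pi$ is
\[
v^\pi=(I-\gamma P^\pi)^{-1}\big(\ip{\pi,c}+\lambda\omega(\pi)\big).
\]
We suppress $\lambda$ in the notation; $\lambda=0$ is the unregularized case. Let
$q^\pi=c+\gamma Pv^\pi$. Fix an optimal policy $\pi^*$, with values $v^*,q^*$.
Then $v^*=\Omega(q^*)$ state-wise, and $v^*,q^*$ take values in $[0,H]$. Let
$d_{\mu,\pi}=(1-\gamma)\mu(I-\gamma P^\pi)^{-1}$.

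In the \emph{$\nu$-restart model} a sample is either a restart, which draws the
current state from $\nu$, or one transition from the current state, which also
reveals its cost. The learner does not know $P$, $c$, $\nu$ or $\mu$. A policy is
\emph{$\epsilon$-optimal} if $\mu v^\pi-\mu v^*\le\epsilon$. We use the effective
weight
\[
\lambda_\omega=\lambda\ \text{ (non-euclidean case)},\qquad
\lambda_\omega=\frac{\lambda}{AH}\ \text{ (euclidean case)}.
\]
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only, and
$\tilde O,\tilde\Theta$ also hide logarithms.

\section{Concentrability and Reachability}\label{sec:reach}

\citet{SEM20} assume that $\Cs=\|d_{\mu,\pi^*}/\nu\|_\infty$ is finite (with
$0/0=0$). This coefficient gives no credit for states that the learner can walk
to. The next one does.

\begin{defn}[Reachability Coefficient]
A measure $\rho$ is reachable if
$\rho(s)=\E[\gamma^\tau\mathbf 1\{\tau<\infty,\,s_\tau=s\}]$ for some strategy
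started from $\nu$ and some stopping time $\tau$, both possibly randomized and
history dependent. Let $R=\inf\|\mu/\rho\|_\infty$, the infimum being over
reachable $\rho$.
\end{defn}

\begin{proposition}[Concentrability to Reachability]\label{prop:R}
We have $1\le R\le\|\mu/\nu\|_\infty\le H\Cs$. The coefficient $R$ is finite if
and only if every state in the support of $\mu$ can be visited from $\nu$. If
$R<\infty$, $w\ge0$ and $w(s)\ge\gamma Pw(s,a)$ for all $s,a$, then
$\mu w\le R\,\nu w$.
\end{proposition}

The proof is in Appendix~\ref{app:useful}. In particular $R=1$ for every MDP when
$\mu=\nu$. If $R=\infty$, the costs at some state charged by $\mu$ are never
observed, so no learner can be arbitrarily accurate.

\section{Sample-Based TRPO}\label{sec:trpo}

\subsection{Warm Up: Shared Rollouts}

\citet{SEM20} run one rollout for each sampled state-action pair. After its first
step, however, a rollout depends only on the next state. One rollout per next
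state can therefore serve a whole batch without creating bias.

\begin{algorithm}[ht]
\caption{Shared-Rollout TRPO}\label{alg:shared}
\begin{algorithmic}
\STATE $\pi_0\equiv U$, $M=\lceil SH\rceil$
\FOR{$k=0,\dots,N-1$}
\STATE Empty the table $Y$
\FOR{$i=1,\dots,M$}
\STATE Restart at $s_i\sim\nu$, play $a_i\sim U$, observe $s_i'$
\STATE If $Y(s_i')$ is undefined, follow $\pi_k$ from $s_i'$, stopping after each
step with probability $1-\gamma$, and store in $Y(s_i')$ the undiscounted sum of
the costs $c+\lambda\omega(\pi_k)$
\ENDFOR
\FOR{each $s$ with $j:=\#\{i:s_i=s\}\ge1$}
\STATE $\hat q_k(s,a)=\frac Aj\sum_{i:(s_i,a_i)=(s,a)}\big(c(s,a)+\gamma Y(s_i')\big)$
for all $a$
\STATE $\pi_{k+1}(\cdot|s)=\mathrm{PolicyUpdate}(\pi_k(\cdot|s),\hat q_k(s,\cdot),
\frac1{\lambda\ell})$, if this is the $\ell$-th update at $s$
\ENDFOR
\STATE Leave the policy unchanged at the other states
\ENDFOR
\end{algorithmic}
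\end{algorithm}

\begin{theorem}[Convergence Rate: Shared-Rollout TRPO]\label{thm:shared}
Consider the euclidean case with $0<\lambda\le1$ and $N\ge2$.
Algorithm~\ref{alg:shared} uses at most $T=3MN$ samples in expectation, and for
every $\mu$,
\[
\frac1N\sum_{k<N}\E[\mu v^{\pi_k}-\mu v^*]\lesssim
\frac{(\Cs A+H)\,SAH^3\log N}{\lambda T}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:shared}. By Markov's inequality, with
probability $7/8$ at most $16T$ samples are used and a uniformly chosen iterate
is within $16$ times this bound. The best iterate of $\lceil\log_2(1/\delta)\rceil$
independent repetitions is within twice the bound with probability $1-\delta$.

\subsection{Exploratory TRPO}

When $\Cs=\infty$, the learner has to explore. Given a budget $T$ and
$\delta\in(0,1)$, set
\[
\iota=\lceil\log_2(12SAT/\delta)\rceil,\quad n=\lfloor T/(10\iota)\rfloor,\quad
h=4H,\quad\zeta=1-1/h,\quad\alpha_j=h/(h+j).
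\]
We assume $T\ge10\iota$. Algorithm~\ref{alg:explore} is $Q$-learning with no
reward and a bonus inversely proportional to the visit count. It uses at most
$5n$ samples.

\begin{algorithm}[ht]
\caption{Explore}\label{alg:explore}
\begin{algorithmic}
\STATE $W\equiv1$, $V\equiv1$, $j\equiv0$; restart at $s_1\sim\nu$. Write
$Q(s,a)=W(s,a)+10\iota\,\alpha_{j(s,a)}$
\FOR{$t=1,\dots,n$}
\STATE $a_t\in\arg\max_aQ(s_t,a)$; \ $V(s_t)\gets\min\{V(s_t),Q(s_t,a_t)\}$
\STATE Play $a_t$, observe $s_t'$, draw $I_t\sim\mathrm{Bernoulli}(\zeta)$, and
set $\xi_t=\zeta I_tV(s_t')$
\STATE Increase $j(s_t,a_t)$ by one. With $\alpha=\alpha_{j(s_t,a_t)}$, set
$W(s_t,a_t)\gets(1-\alpha)W(s_t,a_t)+\alpha\xi_t$
\STATE If $I_t=1$ set $s_{t+1}=s_t'$; otherwise restart at $s_{t+1}\sim\nu$
\ENDFOR
\STATE Repeat $n$ times: restart and play one uniformly random action
\end{algorithmic}
\end{algorithm}

We run Explore $2\iota$ times independently. Let $n_r(s,a)$ be the total number
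of plays of $(s,a)$ in run $r$, and let $m(s,a)=\min_{r\le\iota}n_r(s,a)$. Let
$\hat P(\cdot|s,a)$ be the empirical law of the first $m(s,a)$ transitions from
$(s,a)$ in the \emph{last} $\iota$ runs. Let $\hat\sigma(v)$ be the standard
deviation of $v$ under this law. For $v\in[0,H]^S$ and a pair with $m>\iota$,
define the pessimistic estimate
\begin{equation}\label{eq:critic}
\hat Qv=\min\{H,\ c+\gamma\hat Pv+\gamma b(v)\},\qquad
b(v)=\max\Big\{4\hat\sigma(v)\sqrt{\iota/m},\ 16H\iota/m\Big\}.
\end{equation}
Set $\hat Qv=H$ if $m\le\iota$, or if the last runs contain fewer than $m$
transitions from the pair. The penalty $b$ is the one used by \citet{Liu26b},
following \citet{ZJD21} and \citet{Li24a}.

\begin{algorithm}[ht]
\caption{Exploratory TRPO}\label{alg:main}
\begin{algorithmic}
\STATE Run Explore $2\iota$ times and form $\hat Q$. Set $\pi_0\equiv U$,
$v_0\equiv H$, $t_k=1/(2\lambda+2^{-k})$
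\FOR{$k=0,1,\dots$}
\STATE $q_k=\hat Qv_k$
\STATE $\pi_{k+1}(\cdot|s)=\mathrm{PolicyUpdate}(\pi_k(\cdot|s),q_k(s,\cdot),t_k)$
for all $s$
\STATE $v_{k+1}=\ip{\pi_{k+1},q_k}+\lambda\omega(\pi_{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A state that was never visited keeps the uniform policy and the value $H$, so
only visited states need to be updated. The following is our main result.

\begin{theorem}[Convergence Rate: Exploratory TRPO]\label{thm:main}
Let $\lambda\in[0,H]$, and let $\omega$ be either regularizer.
Algorithm~\ref{alg:main} uses at most $T$ samples. With probability at least
$1-\delta$, the following hold for all $N\ge4H\iota$ and all $\mu$, where
\[
\Err=\min\{\Cs,R\}\,\frac{SAH^3\iota^5}{T}.
\]
\begin{enumerate}
\item \emph{(Any $\lambda\ge0$)}\quad
$\mu v^{\pi_N}-\mu v^*\lesssim\sqrt{\Err}+\Err$.
\item \emph{(Regularized, $\lambda>0$)}\quad
$\mu v^{\pi_N}-\mu v^*\lesssim\Err/\lambda_\omega+\Err$.
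\end{enumerate}
If $\Err$ is defined with $\Cs$ in place of the minimum, the last summand
improves to $\Err/H$ in claim~1, and also in claim~2 in the non-euclidean case.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $\epsilon,\lambda\le1$, the last
iterate is thus $\epsilon$-optimal after $\tilde O(H)$ policy updates and
\begin{equation}\label{eq:rate}
\tilde O\left(\frac{\min\{\Cs,R\}\,SAH^3}{\epsilon\,(\epsilon+\lambda_\omega)}\right)
\end{equation}
samples, with no further terms.

\section{Lower Bounds}\label{sec:lower}

A learner \emph{solves} a class of instances if, on each of them, it uses at most
$T$ samples and returns an $\epsilon$-optimal stationary policy with probability
at least $7/8$. It may be told $\mu$ and $\nu$.

\begin{theorem}[Lower Bounds in the Restart Model]\label{thm:lower}
There is a universal $c_0>0$ with the following property. Let $\gamma\ge1/2$,
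$S\ge4$, $A\ge3$, $\Gamma\ge24$ and $0\le\lambda\le1/2$.
\begin{enumerate}
\item If $\epsilon\le c_0/\log^2A$, then solving the instances with $R\le\Gamma$
requires
\[
T\gtrsim\frac{\Gamma SAH^3}{\epsilon(\epsilon+\lambda_\omega)\log^2A}.
\]
If $\lambda=0$, or in the non-euclidean case, this holds already for the
instances with $\max\{\Cs,R\}\le\Gamma$.
\item In the euclidean case, if $\epsilon\le c_0\lambda_\omega$ and $S\ge A+2$,
then solving the instances with $\Cs\le\Gamma$ requires
$T\gtrsim(\Gamma A+H)SAH^3/(\lambda\epsilon)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Claim~1 matches \eqref{eq:rate}, and
claim~2 matches Theorem~\ref{thm:shared}.

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|l|c|c|c|}\hline
&\citet{SEM20}&\textbf{Optimal, $\Cs\le C$}&\textbf{Optimal, given $R$}\\\hline
Unregularized&$\dfrac{C^2SA^2H^{11}}{\epsilon^4}$&$\dfrac{CSAH^3}{\epsilon^2}$ (known)
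&$\dfrac{RSAH^3}{\epsilon^2}$\\\hline
Non-euclidean&$\dfrac{C^2SA^4H^{10}}{\lambda\epsilon^3}$&$\dfrac{CSAH^3}{\lambda\epsilon}$
&$\dfrac{RSAH^3}{\lambda\epsilon}$\\\hline
Euclidean&$\dfrac{C^2SA^3H^{10}}{\lambda\epsilon^3}$&$\dfrac{(CA+H)SAH^3}{\lambda\epsilon}$
&$\dfrac{RSA^2H^4}{\lambda\epsilon}$\\\hline
\end{tabular}
\caption{Samples needed for total error $\epsilon$, up to logarithms, in the range
of Theorem~\ref{thm:lower}. The regularized rows assume
$\epsilon\le c_0\lambda_\omega$. The upper bound marked as known follows from
\citet{Li24a}.}\label{tab}
\end{table}

\begin{remark}[Why Do the Regularizers Differ?]
The curvature of the entropy grows as an action becomes rare, and the euclidean
curvature does not. Suppose that the optimal policy waits at a state for about
$H$ steps and then leaves by one of about $A$ rare actions. An error $\Delta$ in
their $q$-values costs about $AH\Delta^2/\lambda$ in the euclidean case. This is
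the source of $\lambda_\omega=\lambda/(AH)$.
\end{remark}

\section{Related Works}

Exact policy mirror descent converges linearly under regularization or with
growing stepsizes \citep{Lan23,Xiao22}. The iteration in
Algorithm~\ref{alg:main}, with one backup per update, has the form studied by
\citet{GSP19}. With a generative model, \citet{Lan23} and \citet{JL26} obtain
$1/\epsilon$ rates with horizon factor $H^5$ for strongly convex regularizers.
\citet{Liu26a} proves the minimax rate $SAH^3/(\epsilon\max\{\epsilon,\lambda\})$
for KL regularization. These methods need access to every state.

Restarts followed by one uniform action form an offline dataset, so offline
results apply when $\Cs<\infty$. For $\lambda=0$ this gives the optimal rate
\citep{Li24a}, which we do not claim as new. The closest work to ours is
\citet{Liu26b}, who improves on \citet{HJQ26} for KL regularization. In our model
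that work gives $\tilde O(\Cs SAH^4/(\lambda\epsilon))$. It reaches $H^3$ when
$\lambda\ge1.4H$, or after a burn-in governed by the least sampled relevant pair,
and it proves an offline lower bound of order $H^3$. Theorem~\ref{thm:main} gives
$H^3$ for all $\lambda\le H$ without that burn-in, and our lower bounds allow
interaction. The view of pessimism as a perturbation of the cost, the path-space
inequality \eqref{eq:path} up to a constant, and the use of Khasminskii's moment
argument all appear in \citet{Liu26b}. What removes the extra $H$ here is that we
kill the path at a count-dependent rate. That work does not treat exploration or
the euclidean regularizer.

For episodic problems with $\mu=\nu$, \citet{Tia23,Tia24} obtain fast rates with
exploration, the better one being $\tilde O(H^5S^2A/(\lambda\epsilon))$. Exploring
first and then planning pessimistically is the scheme of \citet{Li24b} and
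\citet{RC26}. Their unregularized bounds have terms of order $1/\epsilon$ that are
at least quadratic in $S$, and such terms would dominate a fast rate. Our
exploration rule combines the learning rate of \citet{Jin18}, the zero-reward
$Q$-learning of \citet{ZMS20} and the inverse-count bonus of \citet{Men21}. We
also use the total variance argument of \citet{AMK13} and the leave-one-out
argument of \citet{AKY20}. Theorem~\ref{thm:shared} uses the state-wise regret
decomposition of \citet{EKM09} and the gradient descent analysis of
\citet{HAK07}.

\section{Conclusions and Future Work}

With suitable sampling and $q$-estimates, the TRPO update attains the minimax
sample complexity of the restart model for both regularizers, and reachability
can replace concentrability. We do not claim these rates for the unmodified
algorithm of \citet{SEM20}. In the euclidean case under a bound on $\Cs$ alone,
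our bounds are shown to match for $\epsilon\lesssim\lambda/(AH)$ and $S\ge A+2$,
and the optimal one concerns a random iterate. The last iterate and larger
$\epsilon$ are left open in that case. Our lower bounds also do not cover
$\lambda>1/2$.

\appendix

\section{Shared-Rollout TRPO}\label{app:shared}

\begin{proof}[Proof of Theorem~\ref{thm:shared}]
An iteration uses $2M$ samples and at most $S$ rollouts of mean length $H$. This
is at most $3M$ samples in expectation.

Condition on the history before iteration $k$. We may regard the whole table $Y$
as drawn in advance, independently of the triples $(s_i,a_i,s_i')$. Then
$\E Y(s')=v^{\pi_k}(s')$. Also $\E Y(s')^2\le8H^2$, since a step costs at most $2$
and the length is geometric.

Fix $s$ with $\nu(s)>0$. Its count $j$ is $\mathrm{Bin}(M,\nu(s))$, so
$p_s=\PP(j\ge1)$ does not depend on the history. Given $j\ge1$, the estimate
$\hat q_k(s,\cdot)$ has mean $q^{\pi_k}(s,\cdot)$. Let $j_a$ be the count of
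$(s,a)$, so that $\E[\sum_aj_a^2\mid j]\le j+j^2/A$. By Minkowski's inequality,
the second moment of $\hat q_k(s,a)$ given the triples is at most
$(4HAj_a/j)^2$. Hence $g_k=\hat q_k(s,\cdot)+\lambda(\pi_k(\cdot|s)-U)$ satisfies
$\E[\|g_k\|_2^2\mid j]\lesssim H^2(A+A^2/j)$. Next,
\[
\E\frac{\mathbf 1\{j\ge1\}}{j}\le2\,\E\frac{\mathbf 1\{j\ge1\}}{j+1}
=\frac{2\,\PP(\mathrm{Bin}(M+1,\nu(s))\ge2)}{(M+1)\nu(s)}\le\frac{2p_s^2}{M\nu(s)}.
\]
For the last step, two successes require a first one within $M$ trials and a
second within at most $M$ further trials. Since also $1/p_s\le1+1/(M\nu(s))$,
\begin{equation}\label{eq:second}
\E[\|g_k\|_2^2\mid j\ge1]\lesssim p_sH^2\Big(A+\frac{A^2}{M\nu(s)}\Big).
\end{equation}

Drop $s$ from the notation and let $f_k(p)=\ip{p,\hat q_k}+\lambda\omega(p)$. The
$\ell$-th update at $s$ projects $\pi_k-g_k/(\lambda\ell)$ onto the simplex. We
have $f_k(\pi_k)-f_k(\pi^*)=\ip{g_k,\pi_k-\pi^*}-\lambda B_\omega(\pi^*,\pi_k)$,
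and projections are nonexpansive, so
\[
f_k(\pi_k)-f_k(\pi^*)\le\lambda(\ell-1)B_\omega(\pi^*,\pi_k)
-\lambda\ell B_\omega(\pi^*,\pi_{k+1})+\frac{\|g_k\|_2^2}{2\lambda\ell}.
\]
Sum over the updates at $s$; the Bregman terms telescope. Let
$D_k=v^{\pi_k}-\ip{\pi^*,q^{\pi_k}}-\lambda\omega(\pi^*)$. The left side of the
sum has expectation $p_s\sum_{k<N}\E D_k(s)$. By \eqref{eq:second},
\[
\sum_{k<N}\E D_k(s)\lesssim\frac{H^2\log N}{\lambda}\Big(A+\frac{A^2}{M\nu(s)}\Big).
\]
Finally, $D_k=(I-\gamma P^{\pi^*})(v^{\pi_k}-v^*)$, so
$\mu v^{\pi_k}-\mu v^*=Hd_{\mu,\pi^*}D_k$. Multiply the last display by
$Hd_{\mu,\pi^*}(s)/N$ and sum over $s$. The result is
$\lesssim H^3(AM+A^2S\Cs)\log N/(\lambda MN)$, and $M\le2SH$.
\end{proof}

\section{Exploratory TRPO}\label{app:main}

Write $\bar\gamma=(1+\gamma)/2$, so that $\zeta^2\ge\bar\gamma$. For $\theta\ge1$
let $\kappa_\theta(s,a)=\min\{1,\theta\iota/m(s,a)\}$. We think of $\kappa_\theta$
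as the probability of killing a path at $(s,a)$.
Appendix~\ref{app:cover} shows that paths are rarely killed.
Appendix~\ref{app:approx} bounds the error of $\hat Q$ at its fixed point.
Appendix~\ref{app:fund} bounds the loss of the fixed-point policy by the killing
probability. Appendix~\ref{app:conv} passes to the iterates, and
Appendix~\ref{app:final} combines the steps.

\subsection{Coverage of the Samples}\label{app:cover}

\begin{lemma}[Coverage]\label{lem:cover}
Except with probability $3SAT2^{-\iota}$, the following hold.
\begin{enumerate}
\item $\nu(s)\kappa_\theta(s,a)\lesssim\theta A\iota^2/T$ for all $s,a$ and
$\theta\ge1$.
\item There is $w\in[0,1]^S$ with $\nu w\lesssim SAH^2\iota^4/T$ and
\begin{equation}\label{eq:w}
w(s)\ge\min\{1,\ \kappa_H(s,a)+\bar\gamma Pw(s,a)\}\quad\text{for all }s,a.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:mart}(b) to the one-step episodes. It gives
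$n\nu(s)/A\le2n_r(s,a)+2\iota$ for all pairs and all $r\le\iota$. The first claim
follows from $\kappa_\theta\le2\theta\iota/(m+\iota)$ and $n\ge T/(20\iota)$.

For the second claim, fix a run $r\le\iota$. Let $V_t$ be the table $V$ after step
$t$. The tables $V,W$ stay in $[0,1]$, and $V_t$ is nonincreasing in $t$.

\emph{Step 1: a Bellman inequality.} Fix $(s,a)$. Let $\xi^i$ be the value of
$\xi_t$ at the $i$-th visit to this pair, with $\xi^0=1$ and with $\xi^i=0$ if
that visit does not occur. Let $\E_i,\Var_i$ be conditional on the history just
before that transition. After $j$ visits, $W(s,a)$ equals
\[
W^j=\sum_{i=0}^j\alpha_j^i\xi^i,\qquad
\alpha_j^i=\alpha_i\prod_{l=i+1}^j(1-\alpha_l).
\]
The weights sum to one. They are at most $\alpha_j$, because
$\alpha_j^i/\alpha_j^{i+1}=(i+1)/(h+i)\le1$. Lemma~\ref{lem:mart}(a) with
coefficients $\alpha_j^i/(4\alpha_j)\le1/4$ gives, for all pairs and all $j\le n$,
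\[
\sum_i\alpha_j^i(\E_i\xi^i-\xi^i)\le\frac14\sum_i\alpha_j^i\Var_i\xi^i+4\iota\alpha_j.
\]
A concave transformation absorbs the variance. Let $\phi(x)=x-x^2/4$, so that
$\phi'\in[1/2,1]$ on $[0,1]$. Then
\[
\E_i\phi(\xi^i)=\phi(\E_i\xi^i)-\tfrac14\Var_i\xi^i
\le\phi(W^j)+\phi'(W^j)(\E_i\xi^i-W^j)-\tfrac14\Var_i\xi^i.
\]
Averaging with the weights $\alpha_j^i$ gives
$\sum_i\alpha_j^i\E_i\phi(\xi^i)\le\phi(W^j)+4\iota\alpha_j$. If visit $i\ge1$
occurs at time $t$, then
\[
\E_i\phi(\xi^i)=\zeta P[\phi(\zeta V_t)](s,a)\ge\bar\gamma P[\phi(V_n)](s,a),
\]
by $\phi(\zeta x)\ge\zeta\phi(x)$ and $V_t\ge V_n$. The same lower bound holds for
$i=0$. So for every count $j$ that is reached,
\[
\phi(W^j)\ge\bar\gamma P[\phi(V_n)](s,a)-4\iota\alpha_j.
\]
Suppose $V_n(s)<1$, and consider the last time $V(s)$ decreased. For every $a$ we
then had $V_n(s)\ge W^j+10\iota\alpha_j$, where $j\le n_r(s,a)$ is the count at
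that time. This forces $j\ge h$, and hence $\alpha_j\ge H/n_r(s,a)$. It also gives
$\phi(V_n(s))\ge\phi(W^j)+5\iota\alpha_j$. Thus $w_r=\frac43\phi(V_n)\in[0,1]^S$
satisfies
\begin{equation}\label{eq:wr}
w_r(s)<1\ \Longrightarrow\
w_r(s)\ge H\iota/n_r(s,a)+\bar\gamma Pw_r(s,a)\ \text{ for all }a.
\end{equation}

\emph{Step 2: $\nu w_r$ is small.} The update of $W$ can be written as
\[
W^j/\alpha_j=W^{j-1}/\alpha_{j-1}-\zeta W^{j-1}+\xi^j.
\]
The potential $\sum_{s,a}W(s,a)/\alpha_{j(s,a)}$ starts at $SA$ and is
nonnegative. Hence the entries $W(s_t,a_t)$, read before their updates, sum to at
most $SA/\zeta+\sum_tI_tV_t(s_{t+1})$. The bonuses of the played pairs sum to at
most $10\iota SAh(1+\log n)\le40SAH\iota^2$. Since $V_t(s_t)$ is at most the entry
plus the bonus,
\[
\sum_tV_t(s_t)\le42SAH\iota^2+\sum_tI_tV_t(s_{t+1}).
\]
The table $V$ decreases by at most $S$ in total, so
$\sum_tV_t(s_{t+1})\le1+S+\sum_tV_t(s_t)$. Therefore
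$\sum_t(1-I_t)V_t(s_{t+1})\lesssim SAH\iota^2$. The $t$-th summand has conditional
mean $\nu V_t/h\ge\nu V_n/h$. Lemma~\ref{lem:mart}(b) now gives
$\nu w_r\lesssim SAH^2\iota^2/n$.

\emph{Step 3: combining the runs.} Let $w=\min\{1,\sum_{r\le\iota}w_r\}$. Step~2
bounds $\nu w$. If $w(s)<1$, summing \eqref{eq:wr} over $r$ gives \eqref{eq:w}. We
used $\iota(SA+SAn+1)\le3SAT$ events, each of which fails with probability at most
$e^{-\iota}$.
\end{proof}

\subsection{Approximation Error Bound}\label{app:approx}

The map $\hat Q$ is monotone and $\gamma$-Lipschitz in the max-norm on $[0,H]^S$.
To see this, put $x=\iota/m$ and consider the convex function
$F(v)=\hat Pv+b(v)$ at one pair. Where the first branch of $b$ is active we have
$\hat\sigma(v)\ge4H\sqrt x$. The gradient of that branch of $F$ has entries
\[
\hat P(s'|s,a)\big(1+4\sqrt x\,(v(s')-\hat Pv)/\hat\sigma(v)\big)\ge0,
\]
which sum to one. The other branch has gradient $\hat P(\cdot|s,a)$. So at each
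point of the cube $F$ has a subgradient that is a probability vector. Hence
$F(v)-F(v')\le\max_{s'}(v-v')(s')$, which gives both properties.

Let $\hat v\in[0,H]^S$ be the fixed point of $v\mapsto\Omega(\hat Qv)$. Let
$\hat q=\hat Q\hat v$, and let $\hat\pi$ attain $\Omega(\hat q)$ at every state.
Define
\[
\beta=\hat q-c-\gamma P\hat v.
\]
Let $\sigma(v)$ denote the standard deviation of $v$ under $P(\cdot|s,a)$.

\begin{lemma}[Approximation error]\label{lem:approx}
Except with probability $9SAT2^{-\iota}$, we have $\beta\ge0$ everywhere, and
$\beta\le8\gamma\sigma(\hat v)\sqrt{\iota/m}+32H\iota/m$ wherever $m>\iota$.
\end{lemma}

\begin{proof}
For a fixed pair, the counts $n_1,\dots,n_{2\iota}$ are i.i.d. By symmetry, the
last $\iota$ of them are all strictly below the first $\iota$ with probability at
most $\binom{2\iota}{\iota}^{-1}\le2^{-\iota}$. Outside these events the last runs
contain $m$ transitions from every pair.

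Condition on the first $\iota$ runs, which fixes $m$. Generate the transitions of
the other runs from independent i.i.d.\ lists, one for each pair. It suffices to
prove the claim with $\hat P$ built from the first $m$ entries of each list,
whether or not they are read. The rows of $\hat P$ are then independent.

Fix a pair with $m>\iota$ and put $x=\iota/m$. Let $v^y$ be the fixed point
obtained when $\hat Qv$ is replaced by the constant $y\in[0,H]$ at this pair. It is
independent of this row of $\hat P$. Moreover $\hat v=v^{\hat q(s,a)}$, and
\[
\|v^y-v^{y'}\|_\infty\le\max\{|y-y'|,\gamma\|v^y-v^{y'}\|_\infty\},
\]
so $y\mapsto v^y$ is $1$-Lipschitz. Apply Lemma~\ref{lem:bern} to $v^y$ for all
$y\in\{0,H/T,\dots,H\}$ and all pairs. This fails with probability at most
$4SA(T+1)e^{-\iota}$. Choose $y$ with
$\|\hat v-v^y\|_\infty\le H/T\le Hx\le H\sqrt x$. Standard deviations are
$1$-Lipschitz in the max-norm, so
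\[
\sigma(v^y)\le\hat\sigma(\hat v)+3H\sqrt x,\qquad
\hat\sigma(\hat v)\le\sigma(\hat v)+4H\sqrt x.
\]
It follows that
\[
|(\hat P-P)\hat v|\le\sigma(v^y)\sqrt{2x}+3Hx
\le2\hat\sigma(\hat v)\sqrt x+8Hx\le b(\hat v).
\]
Since $c+\gamma P\hat v\le H$, we get $0\le\beta\le2\gamma b(\hat v)$, and
$b(\hat v)\le4\sigma(\hat v)\sqrt x+16Hx$. At the remaining pairs $\hat q=H$, so
$\beta\ge0$.
\end{proof}

\subsection{Fundamental Inequality}\label{app:fund}

From now on assume the conclusions of Lemmas~\ref{lem:cover}
and~\ref{lem:approx}. The rest of the argument is deterministic. Fix
$\theta\ge1$ and write
\[
\kappa=\kappa_\theta,\qquad\tilde P=\gamma(1-\kappa)P,\qquad
\tilde\beta=(1-\kappa)\beta.
\]
The \emph{killed path} of a policy continues after playing $(s,a)$ with
probability $\gamma(1-\kappa(s,a))$, and otherwise ends. Let $\G f(s)$ and
$\hat\G f(s)$ be the expected sums of $f$ along the killed paths of $\pi^*$ and
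$\hat\pi$ from $s$. Thus $\G f=(I-\tilde P^{\pi^*})^{-1}\ip{\pi^*,f}$. A function
of the state is treated as a function of the pair. Let $u=\G\kappa$. Since
$\kappa+\tilde P1\le1$, we have $u\le1$.

\begin{lemma}[Total variance of the killed path]\label{lem:var}
There is $f\ge0$ with $f+\tilde P\G f\le1$ and
$\tilde\beta\le800H\sqrt{f\kappa/\theta}$.
\end{lemma}

\begin{proof}
Let $\varsigma=\gamma(1-\kappa)\sigma(\hat v)^2$. If $\kappa=1$ then
$\tilde\beta=0$. Otherwise $m>\iota$ and $\iota/m=\kappa/\theta$. By
Lemma~\ref{lem:approx},
\begin{equation}\label{eq:tb}
\tilde\beta\le8\sqrt{\varsigma\kappa/\theta}+32H\kappa/\theta
\le\varsigma/(4H)+96H\kappa.
\end{equation}
Average $\hat q\le H$ and $\hat q=c+\beta+\gamma P\hat v$ with weights $\kappa$ and
$1-\kappa$, and use $\hat v\le\ip{\pi^*,\hat q}+\lambda\omega(\pi^*)$. This gives
\[
\hat v\le\psi+\tilde P^{\pi^*}\hat v,\qquad
\psi:=\ip{\pi^*,c+H\kappa+\tilde\beta}+\lambda\omega(\pi^*)\ge0.
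\]
Hence $\hat v^2-(\tilde P^{\pi^*}\hat v)^2\le2H\psi$. Also
$\varsigma\le\tilde P\hat v^2-(\tilde P\hat v)^2$. By Jensen's inequality,
\[
\ip{\pi^*,\varsigma}\le\tilde P^{\pi^*}\hat v^2-(\tilde P^{\pi^*}\hat v)^2
\le(\tilde P^{\pi^*}-I)\hat v^2+2H\psi.
\]
Applying $(I-\tilde P^{\pi^*})^{-1}$ and then \eqref{eq:tb},
\[
\G\varsigma\le2H\G\psi\le2H(v^*+Hu+\G\tilde\beta)\le196H^2+\tfrac12\G\varsigma.
\]
So $\G\varsigma\le392H^2$. Take $f=(\varsigma/H^2+\kappa)/400$. Then $f\le2/400$
and $\G f\le393/400$. The first inequality in \eqref{eq:tb} gives the bound on
$\tilde\beta$.
\end{proof}

\begin{lemma}[Fundamental inequality]\label{lem:fund}
Let $\bar u\ge\max\{\mu u,1/T\}$.
\begin{enumerate}
\item For any $\lambda\ge0$: \
$\mu(\hat v-v^*)\lesssim H\bar u+\sqrt{H^2\bar u/\theta}$.
\item In the non-euclidean case with $\lambda>0$: \
$\mu(v^{\hat\pi}-v^*)\lesssim H\bar u+\iota H^2\bar u/(\theta\lambda)$.
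\item In the euclidean case with $\lambda>0$ and $\theta=H$: \
$\mu(v^{\hat\pi}-v^*)\lesssim H\bar u+Hd_{\mu,\pi^*}w/\lambda_\omega$.
\end{enumerate}
Moreover, $u\le w$ when $\theta=H$.
\end{lemma}

\begin{proof}
If $\theta=H$, then \eqref{eq:w} and $w\le1$ give
$(\kappa+\tilde Pw)(s,a)\le w(s)$. Iterating this inequality gives $u\le w$.

For general $\theta$, average $\hat q-q^*\le H$ and
$\hat q-q^*=\beta+\gamma P(\hat v-v^*)$ to get
\[
\hat q-q^*\le H\kappa+\tilde\beta+\tilde P(\hat v-v^*).
\]
Write $B=B_\omega(\pi^*,\hat\pi)$. By \eqref{eq:growth},
$\hat v-v^*\le\ip{\pi^*,\hat q-q^*}-\lambda B$. Therefore
\[
\hat v-v^*\le Hu+\G\tilde\beta-\lambda\G B.
\]
Claim~1 follows from Lemma~\ref{lem:var} and Cauchy--Schwarz. Next, $\beta\ge0$
gives
$\hat v-v^{\hat\pi}=(I-\gamma P^{\hat\pi})^{-1}\ip{\hat\pi,\beta}\ge\hat\G\tilde\beta$.
Subtracting,
\begin{equation}\label{eq:fund}
v^{\hat\pi}-v^*\le Hu+y-\lambda\G B,\qquad y:=\G\tilde\beta-\hat\G\tilde\beta.
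\end{equation}

\textbf{The non-euclidean case.} Let $\PP^*,\hat\PP$ be the laws of the two killed
paths started from $\mu$. The chain rule gives $d_{KL}(\PP^*\|\hat\PP)=\mu\G B$.
Let $Z,X,Y$ be the sums of $\tilde\beta,f,\kappa$ along the path. We use $Z\ge0$,
the inequality $a-b\le2\sqrt a(\sqrt a-\sqrt b)$, and the bound
$\sum(\sqrt{\PP^*}-\sqrt{\hat\PP})^2\le d_{KL}(\PP^*\|\hat\PP)$. Summing over paths,
\begin{equation}\label{eq:path}
\mu y\le2\sum Z\sqrt{\PP^*}\Big(\sqrt{\PP^*}-\sqrt{\hat\PP}\Big)
\le\E^*Z^2/\lambda+\lambda\,\mu\G B.
\end{equation}
By Lemma~\ref{lem:var} and Cauchy--Schwarz, $Z^2\lesssim H^2XY/\theta$.

Suppose $g\ge0$ satisfies $g+\tilde P\G g\le1$. Then the expected remaining sum of
$g$ from any pair, including that pair, is at most one. Bound $(\sum_tg_t)^j$ by
$j!\sum_{t_1\le\dots\le t_j}g_{t_1}\cdots g_{t_j}$, and remove the last index
repeatedly by conditioning. This gives $\E^*(\sum_tg_t)^j\le j!\,\mu\G g$. Both
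$f$ and $\kappa$ qualify, so $\E^*X^\iota\le\iota!$ and $\E^*(Y+Y^2)\le3\bar u$.
By H\"older's inequality and $\bar u\ge2^{-\iota}$,
\[
\E^*XY\le(\E^*X^\iota)^{1/\iota}\big(\E^*Y^{\iota/(\iota-1)}\big)^{1-1/\iota}
\le\iota(3\bar u)^{1-1/\iota}\le6\iota\bar u.
\]
Together with \eqref{eq:fund} and \eqref{eq:path}, this proves claim~2.

\textbf{The euclidean case.} Let $z=\tilde\beta+\tilde P\G\tilde\beta$ and
$\hat z=\tilde\beta+\tilde P\hat\G\tilde\beta$. Both are nonnegative,
$z-\hat z=\tilde Py$, and $y=\ip{\pi^*,z}-\ip{\hat\pi,\hat z}$. Split
$\pi^*=(\pi^*-\hat\pi)_++\min\{\pi^*,\hat\pi\}$. Then
\[
y\le\ip{(\pi^*-\hat\pi)_+,z}+\ip{\min\{\pi^*,\hat\pi\},\tilde Py}
\le\lambda B+\frac{\|z\|_2^2}{2\lambda}+\tilde P^{\pi^*}y_+,
\]
where the norm is over actions. The right side is nonnegative, so it also bounds
$y_+$. Hence $y\le\lambda\G B+\G\|z\|_2^2/(2\lambda)$. Lemma~\ref{lem:var} and
Cauchy--Schwarz along the killed path from $(s,a)$ give
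\[
z(s,a)^2\lesssim H(\kappa+\tilde Pu)(s,a)\le Hw(s)
\]
for every action $a$. Thus
$\mu\G\|z\|_2^2\lesssim AH\mu\G w\le AH^2d_{\mu,\pi^*}w$, and \eqref{eq:fund} gives
claim~3.
\end{proof}

\subsection{Convergence of the Iterates}\label{app:conv}

\begin{lemma}[Last iterate]\label{lem:conv}
For $N\ge4H\iota$ we have $v^{\pi_N}\le\hat v+H^2/T$. If $\lambda>0$, then also
$v^{\pi_N}\le v^{\hat\pi}+3H^3/(\lambda T)$.
\end{lemma}

\begin{proof}
Let $\tau_k=1/t_k-\lambda=\lambda+2^{-k}$, so that $\tau_k+\lambda=2\tau_{k+1}$.
Taking $p'=\pi_k$ in \eqref{eq:three} gives
\[
\Omega(q_k)\le v_{k+1}\le\ip{\pi_k,q_k}+\lambda\omega(\pi_k).
\]
For $k=0$ the right side is at most $H=v_0$. For $k\ge1$ it is at most $v_k$
whenever $q_k\le q_{k-1}$. By induction and the monotonicity of $\hat Q$, we get
$\hat v\le v_{k+1}\le v_k\le H$.

Let $e_k=v_k-\hat v$ and $B_k=\tau_kB_\omega(\hat\pi,\pi_k)$. Taking $p'=\hat\pi$
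in \eqref{eq:three} gives $e_{k+1}+2B_{k+1}\le\gamma\|e_k\|_\infty+B_k$. Add
$e_{k+1}\le e_k$ and divide by two. Then $\Phi_k=\|e_k+B_k\|_\infty$ satisfies
$\Phi_{k+1}\le\bar\gamma\Phi_k$. Since $\Phi_0\le3HA$ and
$\bar\gamma^N\le e^{-2\iota}$, we get $\Phi_N\le H/(AT^2)$.

Put $g^\pi=(I-\gamma P^\pi)^{-1}\ip{\pi,\beta}\ge0$. For every policy $\pi$,
\[
v^\pi+g^\pi-\hat v=(I-\gamma P^\pi)^{-1}\big(\ip{\pi,\hat q}+\lambda\omega(\pi)-\hat v\big).
\]
The bracket vanishes for $\hat\pi$. For $\pi_N$ it is at most $e_N$, since
$\hat q\le q_{N-1}$. This proves the first claim, and also
$v^{\pi_N}-v^{\hat\pi}\le H^2/T+g^{\hat\pi}-g^{\pi_N}$. Finally,
\[
g^{\hat\pi}-g^{\pi_N}=(I-\gamma P^{\pi_N})^{-1}
\ip{\hat\pi-\pi_N,\ \beta+\gamma Pg^{\hat\pi}},
\]
and $0\le\beta+\gamma Pg^{\hat\pi}=\hat q-q^{\hat\pi}\le H$. At every state,
$\|\hat\pi-\pi_N\|_1^2\le2AB_\omega(\hat\pi,\pi_N)\le2A\Phi_N/\lambda$. Hence
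$g^{\hat\pi}-g^{\pi_N}\le H^2\sqrt{2H/\lambda}/T$. The second claim follows because
$\lambda\le H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:final}

The runs use at most $10\iota n\le T$ samples. Lemmas~\ref{lem:cover}
and~\ref{lem:approx} fail with total probability at most
$12SAT2^{-\iota}\le\delta$, and their events do not involve $\mu$ or $N$. Fix
$\mu$, and let $\Gamma=\min\{\Cs,R\}\ge1$, which we may assume finite. By the first
claim of Lemma~\ref{lem:cover}, for every $\theta\ge1$,
\begin{equation}\label{eq:uC}
\mu u\le H\sum_sd_{\mu,\pi^*}(s)\max_a\kappa_\theta(s,a)
\lesssim\theta\,\Cs SAH\iota^2/T.
\end{equation}

Take $\theta=H$. By \eqref{eq:w}, $w(s)\ge\bar\gamma Pw(s,a)$ for all pairs.
Proposition~\ref{prop:R} then gives $\mu u\le\mu w\le R\,\nu w$. Together with
\eqref{eq:uC}, this allows $\bar u\asymp\Gamma SAH^2\iota^4/T$, that is,
$H\bar u\asymp\Err/\iota$. Furthermore $d_{\mu,\pi^*}w\le\Cs\nu w$, and also
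\[
d_{\mu,\pi^*}w\le(1-\gamma)\sum_{t\ge0}(\gamma/\bar\gamma)^t\mu w\le2R\,\nu w.
\]
So $Hd_{\mu,\pi^*}w\lesssim\Err$. The three bounds of Lemma~\ref{lem:fund} are
therefore at most constant multiples of $\Err+\sqrt\Err$, $\Err+\Err/\lambda$ and
$\Err+\Err/\lambda_\omega$. Lemma~\ref{lem:conv} transfers them to $\pi_N$, since
$H^2/T\le\Err/H$ and $H^3/(\lambda T)\le\Err/\lambda_\omega$.

For the last statement, define $\Err$ with $\Cs$ and take $\theta=1$. By
\eqref{eq:uC} we may take $\bar u\asymp\Cs SAH\iota^2/T$. Then
$H\bar u\lesssim\Err/H$ and $\iota H^2\bar u\lesssim\Err$. Apply claims~1 and~2 of
Lemma~\ref{lem:fund}, and then Lemma~\ref{lem:conv}. \qed

\section{Lower Bounds}\label{app:lower}

\subsection{The Instances}

There are $J=S-3$ decision states, a waiting state $o$, and absorbing states
$\mathsf{good}$ and $\mathsf{bad}$ with costs $0$ and $1$. The target $\mu$ is
uniform on the decision states. For a parameter $\eta\le1/4$, let
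\[
\nu=\eta\mu+\tfrac14\delta_{\mathsf{good}}+\tfrac14\delta_{\mathsf{bad}}
+(\tfrac12-\eta)\delta_o.
\]
At $o$ every action has cost $0$. It moves to a state drawn from $\mu$ with
probability $\eta$, and otherwise stays at $o$.

A \emph{risky} action at a decision state costs $1/2$ and has an \emph{outcome},
$\mathsf{good}$ or $\mathsf{bad}$, which is the next state. The outcome of an
\emph{ordinary} risky action is uniform. A \emph{special} one leads to
$\mathsf{good}$ with probability $1/2+\vartheta$, where
$\vartheta=\Delta/(\gamma H)$. Their $q^*$-values are $H/2$ and $H/2-\Delta$. At
each decision state fix $k$ disjoint groups of $L\ge2$ risky actions, with
$kL\ge A/3$. In each group, independently, one uniformly chosen action is special.
All other risky actions are ordinary.

From the returned policy $\pi$, guess in each group the action of largest
probability. Let $F_s$ be the fraction of wrong guesses at $s$, and let $\bar F$
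be its average over the decision states. The next lemma adapts the argument of
\citet{Auer02}.

\begin{lemma}[Testing]\label{lem:test}
Suppose that on every instance the learner sees at most $\eta T$ outcomes in
expectation. If $\vartheta\le1/4$ and $\eta T\vartheta^2\le JkL/1024$, then
$\PP(\bar F\ge1/8)\ge1/7$.
\end{lemma}

\begin{proof}
Let $\bar n=\eta T/(Jk)$. By Markov's inequality, a uniformly chosen group yields
more than $8\bar n$ outcomes with probability at most $1/8$. Fix a group and the
special actions of all other groups. Abort the learner, with no guess, just before
it would see more than $8\bar n$ outcomes from this group. Let $\PP_a$ be the law
of this experiment when $a$ is special. Let $\PP_0$ be its law when the whole group
is ordinary and all else is unchanged. The divergence from a fair coin to one of
bias $\vartheta$ is at most $4\vartheta^2$, so the chain rule gives
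$\sum_ad_{KL}(\PP_0\|\PP_a)\le32\bar n\vartheta^2$. By the inequalities of Pinsker
and Jensen,
\[
\frac1L\sum_a\PP_a(\text{the guess is }a)
\le\frac1L+\sqrt{16\bar n\vartheta^2/L}\le\frac58.
\]
Hence $\E\bar F\ge1/4$. The claim follows since $\bar F\le1$.
\end{proof}

Each outcome requires a new arrival at a decision state, and each sample produces
an arrival with conditional probability at most $\eta$. So the first hypothesis of
the lemma holds for our instances.

\subsection{The Loss of a Wrong Guess}

Let $K=5000$ and $\Delta_0=K\sqrt{\epsilon(\epsilon+\lambda_\omega)}$. Let
$e=v^\pi-v^*\ge0$ and $D=\ip{\pi,q^*}+\lambda\omega(\pi)-v^*$, so that
$e=D+\gamma P^\pi e\ge D$. In each of three cases we choose
$\Delta\le4\Delta_0\log A$ and the groups so that
\begin{equation}\label{eq:loss}
e(s)\ge K\epsilon F_s^2/72\quad\text{at every decision state }s.
\end{equation}

\textbf{Case 1: $\lambda<\Delta_0$.} All actions are risky, $k=1$, $L=A$ and
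$\Delta=4\Delta_0\log A$. If the guess is wrong, the special action has
probability at most $1/2$. Since $v^*(s)\le H/2-\Delta+\lambda\log A$, we then have
$D(s)\ge\Delta/2-\lambda\log A\ge\Delta_0\ge K\epsilon$.

\textbf{Case 2: $\lambda\ge\Delta_0$, non-euclidean.} All actions are risky,
$k=\lfloor A/2\rfloor\ge A/3$, $L=2$ and $\Delta=\Delta_0$. Under $\pi^*$ a special
action has probability at least $1/A$. That of its partner is smaller by the
factor $e^{-\Delta/\lambda}\le1-\Delta/(2\lambda)$. Each wrong guess thus
contributes at least $\Delta/(2A\lambda)$ to $\|\pi-\pi^*\|_1$ at $s$. By
\eqref{eq:growth} and Pinsker's inequality,
$D(s)\ge F_s^2\Delta^2/(72\lambda)$, which gives \eqref{eq:loss}.

\textbf{Case 3: $\lambda\ge\Delta_0$, euclidean.} One action stays at $s$, and the
other $A-1$ are risky. Let
\[
\Delta=\Delta_0,\quad p=\Delta/\lambda,\quad
k=\min\{\lfloor(A-1)/2\rfloor,\lfloor1/p\rfloor\},\quad L=\lfloor(A-1)/k\rfloor.
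\]
Let $\pi^\circ$ put mass $p$ on each special action and $1-kp$ on staying. Set
$v^\circ=H/2-\lambda\|\pi^\circ\|_2^2+\lambda\omega(\pi^\circ)\in[H/2-\lambda,H/2]$.
The cost of staying is $H/2-\lambda(1-kp)-\gamma v^\circ$. It lies within $\lambda$
of $1/2$, and it does not depend on which actions are special.

If $s$ has value $v^\circ$, then $q(s,a)+\lambda\pi^\circ(a)=H/2$ for every $a$. So
$\pi^\circ$ attains $\Omega(q(s,\cdot))=v^\circ$, and the Bellman equation holds.
Thus $v^*(s)=v^\circ$ and $D(s)=\frac\lambda2\|\pi(\cdot|s)-\pi^\circ\|_2^2$.

A wrongly guessed group contributes at least $p^2/2$ to this squared norm. Let $r$
be the probability that $\pi$ plays a risky action at $s$. From
$e(s)\ge D(s)+\gamma(1-r)e(s)$ we get
\[
e(s)\ge\frac{\lambda kp^2F_s/4+\lambda(r-kp)^2/2}{1/H+r}.
\]
Let $\bar r=\max\{kp,1/H\}$. If $r\le3\bar r$, the first term gives
$e(s)\ge\lambda kp^2F_s/(16\bar r)$. Otherwise the second gives
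$e(s)\ge\lambda r/6\ge\lambda\bar r/2\ge\lambda kp^2/(2\bar r)$. In both cases
\[
e(s)\ge\frac{F_s}{16}\min\{\Delta,\ Hk\Delta^2/\lambda\}.
\]
If $k=\lfloor1/p\rfloor$, then $Hkp\ge1$ and the minimum is $\Delta$. Otherwise
$k\ge A/4$, and $Hk\Delta^2/\lambda\ge\Delta^2/(4\lambda_\omega)\ge K\epsilon$.
Since $\Delta\ge K\epsilon$, this proves \eqref{eq:loss}.

\subsection{Proof of Theorem~\ref{thm:lower}}

For small $c_0$, all the instances below have $\vartheta\le6\Delta/H\le1/4$. If
$\bar F\ge1/8$, then \eqref{eq:loss} and Jensen's inequality give
$\mu e\ge K\epsilon/4608>\epsilon$. By Lemma~\ref{lem:test}, a learner that solves
the family must have
\begin{equation}\label{eq:T}
T\gtrsim\frac{JAH^2}{\eta\Delta^2}.
\end{equation}

\textbf{Claim 1.} Take $\eta=12/(H\Gamma)$, so that $\eta H\le1/2$. Stopping at the
first decision state gives a reachable measure
\[
\rho\ge\frac14\cdot\frac{\gamma\eta}{1-\gamma+\gamma\eta}\,\mu\ge\frac{\eta H}{12}\,\mu.
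\]
Hence $R\le\Gamma$, and \eqref{eq:T} gives the bound. In Cases~1 and~2 a decision
state is left at once, so $d_{\mu,\pi^*}=\mu/H$ on the decision states. Then
$\Cs\le\max\{4,1/(\eta H)\}\le\Gamma$. These two cases cover $\lambda=0$ and the
non-euclidean regularizer.

\textbf{Claim 2.} Now $\Delta_0\le\lambda_\omega$. So Case~3 applies, with
$k=\lfloor(A-1)/2\rfloor$ and $\Delta^2\asymp\epsilon\lambda/(AH)$, and
\eqref{eq:T} reads $T\gtrsim JA^2H^3/(\eta\lambda\epsilon)$. Take $\eta=1/\Gamma$.
Since $d_{\mu,\pi^*}\le\mu$ on the decision states, we have $\Cs\le\Gamma$. This
gives $T\gtrsim\Gamma SA^2H^3/(\lambda\epsilon)$.

For the other term, remove $o$ and let each risky pair lead to a delay state of its
own. There every action costs $1/2$. The process stays with probability $\gamma$,
and otherwise moves to the outcome of the risky action. With
$\vartheta=(1+\gamma)\Delta/(\gamma^2H)$, the $q^*$-values at the decision states
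are unchanged, so \eqref{eq:loss} still holds. There is room for
$J=\lfloor(S-2)/A\rfloor\gtrsim S/A$ decision states; any unused states are
isolated.

Let $\nu$ put mass $1/4$ on each absorbing state, $1/4$ uniformly on the decision
states and $1/4$ uniformly on the delay states. From $\mu$, the policy $\pi^*$
enters a given delay state with probability at most $1/(Jk)$. Hence
$\Cs\le4(A-1)/k\le12$. Each sample produces an outcome with conditional probability
at most $1/H$, and the holding times do not depend on the instance. So
Lemma~\ref{lem:test} and \eqref{eq:T} apply with $\eta=1/H$, and give
$T\gtrsim SAH^4/(\lambda\epsilon)$. The larger of the two bounds is at least half
of their sum. \qed

\section{Useful Lemmas}\label{app:useful}

\begin{proof}[Proof of Proposition~\ref{prop:R}]
Reachable measures have mass at most one, so $R\ge1$. The choice $\tau=0$ gives
$R\le\|\mu/\nu\|_\infty$, and $d_{\mu,\pi^*}\ge\mu/H$ gives the next inequality. A
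reachable measure charges only states that can be visited. The uniform policy with
an independent geometric stopping time charges all of them. Finally,
$\gamma^tw(s_t)$ is a nonnegative supermartingale under every strategy. Optional
stopping gives $\rho w\le\nu w$ for every reachable $\rho$, so
$\mu w\le\|\mu/\rho\|_\infty\,\nu w$.
\end{proof}

\begin{lemma}[Martingale bounds]\label{lem:mart}
For finite adapted sequences, with $\E_i$ the expectation given the past, each of
the following holds with probability at least $1-e^{-\iota}$.
\begin{enumerate}
\item[(a)] If $|X_i|\le1$, $\E_iX_i=0$ and $a_i\in[0,1]$ are constants, then
$\sum a_iX_i\le\sum a_i^2\E_iX_i^2+\iota$.
\item[(b)] If $Y_i\in[0,1]$, then $\sum\E_iY_i\le2\sum Y_i+2\iota$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $e^x\le1+x+x^2$ for $x\le1$, and $e^{-y}\le1-y/2$ on $[0,1]$. So
$\exp\sum(a_iX_i-a_i^2\E_iX_i^2)$ and $\exp\sum(\E_iY_i/2-Y_i)$ are
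supermartingales. Apply Markov's inequality.
\end{proof}

\begin{lemma}[Empirical mean and deviation]\label{lem:bern}
Take $m>\iota\ge1$ i.i.d.\ variables in $[0,H]$ with standard deviation $\sigma$.
Let $\hat\sigma$ be the standard deviation of their empirical law, and let
$x=\iota/m$. With probability at least $1-4e^{-\iota}$, the empirical mean is
within $\sigma\sqrt{2x}+Hx$ of the mean, and $|\hat\sigma-\sigma|\le2H\sqrt x$.
\end{lemma}

\begin{proof}
The first bound is Bernstein's inequality. Theorem~10 of \citet{MP09} states that
$|\sqrt{m/(m-1)}\,\hat\sigma-\sigma|\le H\sqrt{2\iota/(m-1)}$ with probability at
least $1-2e^{-\iota}$. Multiply by $\sqrt{1-1/m}$ and use $\sigma\le H/2$. This
gives $|\hat\sigma-\sigma|\le H\sqrt{2x}+H/(2m)\le2H\sqrt x$.
\end{proof}

\end{document}
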